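# AN IRRATIONAL EXPONENT IN THE BEST KANTOROVICH CONSTANT FOR DIRECTIONAL NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:\mathbb R^n\to\mathbb R$ have an $M$-Lipschitz gradient, and let the directional Newton method be run along directions making an angle at most $\theta$ with the gradient. We ask for the best constant $\kappa(\theta)$, independent of $n$, such that $M|F(x_0)|<\kappa(\theta)\|\nabla F(x_0)\|^2$ forces convergence to a zero. We prove that, as $\theta\to0$, the difference $\frac12\cos\theta-\kappa(\theta)$ is positive and of exact order $\theta^\gamma$, where $\gamma=\log4/\log(4/3)=4.8188\ldots$. Hence the optimal criterion is not algebraic in $\cos\theta$. We also give an explicit criterion, with error bounds, which is within $29\%$ of optimal at every angle. When only $M$ is known, it is strictly weaker than the criteria of Levin and Ben-Israel and of Argyros for every $0<\theta<\pi/2$.

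2020 *Mathematics Subject Classification.* Primary 65H05, 65H10; Secondary 49M15.

*Key words and phrases.* Directional Newton method, Kantorovich hypothesis, angle condition, best constant.

## 1. Introduction

Our problem is to find a zero $x^\star$ of a differentiable function $F:\mathcal D\to\mathbb R$, where $\mathcal D\subseteq\mathbb R^n$ is convex and, for some $M>0$,

$$\|\nabla F(x)-\nabla F(x')\|\le M\|x-x'\|\qquad(x,x'\in\mathcal D).\tag{1.1}$$

One equation in several unknowns has to be solved, for instance, to reach a constraint surface or to locate a point common to two surfaces. The directional Newton method (DNM) of Levin and Ben-Israel [9] takes Newton steps along lines:

$$x_{k+1}=x_k-\frac{F(x_k)}{\nabla F(x_k)\cdot d_k}\,d_k\qquad(k\ge0).$$

We fix $\theta\in[0,\pi/2)$, write $\xi=\cos\theta$, and allow any directions such that

$$\|d_k\|=1,\qquad|\nabla F(x_k)\cdot d_k|\ge\xi\,\|\nabla F(x_k)\|\qquad(k\ge0).\tag{1.2}$$

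If an iterate is a zero of $F$, the sequence stays there. The method *breaks down* if $\nabla F(x_k)=0\ne F(x_k)$. Semilocal criteria are bounds on the first of the numbers

$$h_k=\frac{M\,|F(x_k)|}{\|\nabla F(x_k)\|^2}.$$

For $\theta=0$ the criterion is Kantorovich's $h_0\le\frac12$. It cannot be improved, as the functions $x^2+c$ with small $c>0$ show. For nonincreasing angles, Levin and Ben-Israel proved convergence when

$$h_0\le\tfrac12\xi^2.\tag{1.3}$$

Argyros [1] required only that no angle exceed the first, and brought in the center-Lipschitz constant $M_0\le M$ at $x_0$. If nothing beyond (1.1) is known, one must take $M_0=M$. The hypothesis of [1, Lemma 2.1], with the sharper constant from [1, Remark 2.4], then reads

$$h_0\le\frac{4\xi^2}{1+4\xi+\sqrt{1+8\xi}}.\tag{1.4}$$

Related work treats multistep directional methods [2], [7], or draws more from Lipschitz constants smaller than $M$ [3]. Other results for underdetermined equations assume a lower bound for the derivative on a whole ball; see [10]. We know of no criterion for (DNM) under (1.1) and (1.2) alone that is better than (1.4).

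These results leave open how much a deviation from the gradient really costs. Let $\kappa(\theta)$ be the supremum of the numbers $h$ with the following property: for every $n$, every $F$ satisfying (1.1) on $\mathcal D=\mathbb R^n$, every $x_0$ with $h_0\le h$, and all directions satisfying (1.2), (DNM) does not break down and converges to a zero of $F$. We obtain the following results for $0<\theta<\pi/2$.

(1) An explicit criterion, strictly weaker than (1.3) and (1.4):
$$\kappa(\theta)\ge\kappa_0:=\tfrac14\Big(\sqrt{1+24\xi^2}-\sqrt{1+8\xi^2}\Big).$$

(2) The upper bounds $\kappa(\theta)<\frac12\xi$ and $\kappa(\theta)\le2\xi^2$, which give $\kappa_0>0.71\,\kappa(\theta)$.

(3) Our main result: there are absolute constants $c,C>0$ such that
$$c\,\theta^\gamma\le\tfrac12\cos\theta-\kappa(\theta)\le C\,\theta^\gamma\quad\Big(0<\theta\le\frac\pi3\Big),\qquad\gamma=\frac{\log4}{\log(4/3)}.\tag{1.5}$$

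(4) As a consequence, $\kappa$ is not a semialgebraic function of $\xi$, so no formula in radicals gives the optimal criterion.

We do not determine $\kappa(\theta)$ at any individual positive angle, and we do not compute $C$.

Our basic tool is an inequality linking the values and gradients of $F$ at two points. It is known from extension theory (Wells [12], Le Gruyer [8]) and from the work of Taylor, Hendrickx and Glineur [11, Section 3.4]. The idea of summing such inequalities with well-chosen weights comes from the performance estimation method of Drori and Teboulle [6]; see [5] for its use with inexact directions in minimization.

All norms are Euclidean, $U(x,r)$ is the closed ball with center $x$ and radius $r$, and $\Delta x_k=x_{k+1}-x_k$ for any sequence $\{x_k\}$.

## 2. Semilocal convergence analysis

The numbers $h_k$ do not change when $F$ is multiplied by a nonzero constant or $x$ is rescaled, provided that $M$ is rescaled accordingly. In proofs we may therefore take $M=1$, and also $\|\nabla F\|=1$ and $F\ge0$ at one chosen iterate.

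We begin with the known two-point inequality.

**Lemma 2.1.** *Assume (1.1) with $M=1$, and let the closed ball with diameter $[x,x']$ lie in $\mathcal D$. Put $g=\nabla F(x)$ and $g'=\nabla F(x')$. Then*

$$\big|F(x')-F(x)-\tfrac12(g+g')\cdot(x'-x)\big|\le\tfrac14\big(\|x'-x\|^2-\|g'-g\|^2\big).\tag{2.1}$$

*Proof.* The point $m=\frac12(x+x')+\frac12(g'-g)$ belongs to that ball. By (1.1),

$$F(x')+g'\cdot(m-x')-\tfrac12\|m-x'\|^2\le F(m)\le F(x)+g\cdot(m-x)+\tfrac12\|m-x\|^2.$$

Expanding the outer terms gives one half of (2.1). Exchanging $x$ and $x'$ gives the other. □

**Lemma 2.2.** *Assume (1.1) with $M=1$. Let $x_{k+1}$ be obtained from $x_k$ by a step of (DNM), let (2.1) hold for these two points, and suppose that $s=\|\Delta x_k\|/\|\nabla F(x_k)\|$ lies in $(0,1)$. Then $\nabla F(x_{k+1})\ne0$, and:*

(a) *if $K>0$ and $K^2(1-s^2)^2\ge2Kh_k+\frac14$, then $h_{k+1}\le Ks^2$;*

(b) *if $s^2\le2h_k$ and $F(x_k)F(x_{k+1})\le0$, then $h_{k+1}\le\frac12s^2$.*

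*Proof.* Normalize so that $g=\nabla F(x_k)$ is a unit vector and $F(x_k)=h_k$. Write $\Delta x_k=sd$ and $\nabla F(x_{k+1})=g+su$. Then $\|d\|=1$, $\|u\|\le1$ and $s\,g\cdot d=-h_k$. In particular $g+su\ne0$. Inequality (2.1) becomes

$$\big|F(x_{k+1})-\tfrac12s^2\,u\cdot d\big|\le\tfrac14s^2(1-\|u\|^2).$$

Put $\alpha=K-\frac14$ and $\beta=Ks^2+\frac14$. For either choice of sign,

$$K\|g+su\|^2\mp s^{-2}F(x_{k+1})\ge\alpha-V_\pm\|u\|+\beta\|u\|^2,\tag{2.2}$$

where

$$V_\pm=\|2Ksg\mp\tfrac12d\|=\big(4K^2s^2+\tfrac14\pm2Kh_k\big)^{1/2}.$$

The hypothesis of (a) gives $V_\pm\le K(1+s^2)=\alpha+\beta$ and $\alpha-\beta=K(1-s^2)-\frac12\ge0$. So the right side of (2.2) is at least $(1-\|u\|)(\alpha-\beta\|u\|)\ge0$ for both signs. This proves (a).

For (b), take $K=\frac12$ and the lower sign. Then $V_-^2=s^2+\frac14-h_k\le\frac12s^2+\frac14=4\alpha\beta$, and the right side of (2.2) is again nonnegative. □

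Define

$$K=\tfrac14\Big(\sqrt{1+24\xi^2}+\sqrt{1+8\xi^2}\Big),\qquad\delta=(2K)^{-1/2}.$$

Then $K\kappa_0=\xi^2$, $K>\frac12$ and $2\xi\le K\le2$. In particular $\delta<1$ and $\frac12\xi^2\le\kappa_0\le\frac12\xi$.

Our first convergence theorem applies at every angle.

**Theorem 2.3.** *Let $F$ satisfy (1.1) and let the directions satisfy (1.2). Assume:*

(i) *$x_0\in\mathcal D$, $\nabla F(x_0)\ne0$ and $q:=h_0/\kappa_0\le1$;*

(ii) *$U(x_0,t^\star)\subseteq\mathcal D$, where*

$$\eta=\frac{|F(x_0)|}{\xi\|\nabla F(x_0)\|},\qquad t_k=\eta\sum_{j=0}^{k-1}\delta^jq^{2^j-1},\qquad t^\star=\lim_{k\to\infty}t_k\le\frac\eta{1-\delta}.$$

*Then (DNM) does not break down, stays in $U(x_0,t^\star)$, and converges to a zero $x^\star$ of $F$. Moreover, for all $k\ge0$,*

$$h_k\le\kappa_0\,q^{2^k},\qquad\|\Delta x_k\|\le\delta^kq^{2^k-1}\eta,\qquad\|x_k-x^\star\|\le t^\star-t_k.\tag{2.3}$$

*Proof.* Take $M=1$. The first two estimates hold for $k=0$. Assume them up to the index $k$. If $F(x_k)=0$ there is nothing more to prove. Otherwise, the ball with diameter $[x_k,x_{k+1}]$ lies in $U(x_0,t_{k+1})$, and the number $s$ of Lemma 2.2 satisfies $s\le h_k/\xi\le\xi/K\le\frac12$. Hence

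$$K^2(1-s^2)^2\ge(K-\kappa_0)^2=2\xi^2+\tfrac14\ge2Kh_k+\tfrac14.$$

Lemma 2.2(a) gives $\nabla F(x_{k+1})\neq0$ and $h_{k+1}\le h_k^2/\kappa_0\le\kappa_0q^{2^{k+1}}$. By (1.1) we also have $|F(x_{k+1})|\le\frac12\|\Delta x_k\|^2$. Therefore

$$\|\Delta x_{k+1}\|^2\le\xi^{-2}h_{k+1}|F(x_{k+1})|\le\delta^2q^{2^{k+1}}\|\Delta x_k\|^2,$$

which closes the induction. Thus $\|\Delta x_k\|\le\Delta t_k$ for all $k$. It follows that $\{x_k\}$ converges, that the last estimate in (2.3) holds, and that $F(x_k)\to0$. □

**Remark 2.4.** For $0<\xi<1$ we have $\sqrt{1+24\xi^2}<1+4\xi$ and $\sqrt{1+8\xi^2}<\sqrt{1+8\xi}$. So $\kappa_0=\xi^2/K$ exceeds the bound in (1.4), which exceeds the bound in (1.3). If $M_0$ is known to be much smaller than $M$, the criterion of [1] may still apply where ours does not.

Up to $O(\theta^4)$, the bounds (1.3), (1.4) and $\kappa_0$ equal

$$\tfrac12-\tfrac12\theta^2,\qquad\tfrac12-\tfrac13\theta^2,\qquad\tfrac12-\tfrac4{15}\theta^2.$$

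By (1.5), the correct coefficient of $\theta^2$ is $-\frac14$. To reach it we shall apply (2.1) to nonconsecutive iterates as well.

Let $M=1$, and let $x_0,\dots,x_N$ be points any two of which satisfy (2.1). Set

$$g_k=\nabla F(x_k),\quad c_k=F(x_k)-\tfrac12\|g_k\|^2,\quad y_k=x_k-g_k,\quad z_k=g_k+2\Delta x_k.$$

In these variables, (2.1) says that

$$D_{ij}:=c_i-c_j+g_j\cdot(y_j-y_i)+\tfrac14\|y_j-y_i\|^2\ge0\qquad(0\le i,j\le N).\tag{2.4}$$

Put $r_k=2D_{k,k+1}+D_{k+1,k}\ge0$. Directly from the definitions,

$$g_{k+1}=\tfrac12g_k+\tfrac12z_k-\Delta y_k,\qquad\Delta c_k=z_k\cdot\Delta y_k-\tfrac54\|\Delta y_k\|^2-r_k.\tag{2.5}$$

The next lemma bounds the total growth of $c_k$ and describes the sequences that nearly attain the bound. Its proof is deferred to the Appendix.

**Lemma 2.5.** *There is an absolute constant $C_0$ with the following property. Let $N\ge1$, let $x_0,\dots,x_N$ be as above, let $\omega>0$, and put $\varepsilon_k=\max\{0,\|z_k\|-2^{-k}\omega\}$. Then there is a vector $Z$ with $\|Z\|=\omega$ for which the numbers*

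$$T_k=r_k+\|\Delta y_k-2^{-k-1}Z\|^2+\|z_k-2^{-k}Z\|^2$$

*satisfy*

$$c_N-c_0+\frac1{C_0}\sum_{k<N}T_k\le\frac{\omega^2}4+C_0\Big[\omega^2\big(\tfrac49\big)^N+\omega\sum_{k<N}\big(\tfrac23\big)^k\varepsilon_k+\sum_{k<N}\varepsilon_k^2\Big].\tag{2.6}$$

We can now prove the main convergence theorem.

**Theorem 2.6.** *There is an absolute constant $C_1$ with the following property. Let $\theta>0$, let $F$ satisfy (1.1), and let the directions satisfy (1.2). Assume:*

(i) *$x_0\in\mathcal D$, $\nabla F(x_0)\ne0$ and $h_0\le\frac12\cos\theta-C_1\theta^\gamma$;*

(ii) *$U_0:=U(x_0,4\|\nabla F(x_0)\|/M)\subseteq\mathcal D$.*

*Then (DNM) does not break down, stays in $U_0$, and converges to a zero of $F$. Moreover, for some $k\le\log(1/\theta)/\log(4/3)$, Theorem 2.3 applies with starting point $x_k$ and $q<1$.*

*Proof.* Normalize so that $M=1$, $\|g_0\|=1$ and $F(x_0)\ge0$. Put $\omega=2\sin(\theta/2)$. Then

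$$\xi=1-\tfrac12\omega^2,\qquad\tfrac12\theta\le\omega\le\theta,\qquad0\le\tfrac12-\kappa_0\le\tfrac12(1-\xi^2)\le\tfrac12\omega^2.\tag{2.7}$$

Define

$$e_k=F(x_k)-\tfrac12\xi\|g_k\|^2=c_k+\tfrac14\omega^2\|g_k\|^2,$$

$$\Lambda_N=\omega\big(\tfrac23\big)^N,\qquad\Omega_{k,N}=\Lambda_N^2+2^{-k}\omega\Lambda_N.$$

Hypothesis (i) says that $e_0\le-C_1\theta^\gamma$.

We shall fix three absolute constants in this order: a large $A\ge1$, a small $\rho\in(0,\frac12]$, and a large $C_1\ge\rho^{-\gamma}$. The letter $C$ denotes absolute constants independent of these three, and $C_A$ denotes constants depending only on $A$.

Since $h_0\ge0$, hypothesis (i) forces $\omega\le\rho$. Let $N^\star\ge0$ be the largest integer with $\omega(4/3)^{N^\star}\le\rho$. We prove by induction on $N\le N^\star$ that, as long as $h_0,\dots,h_N\ge\kappa_0$,

$$|e_0|\le A\Lambda_N^2,\qquad|e_k|+\big|\|g_k\|^2-4^{-k}\big|\le A\,\Omega_{k,N}\quad(0\le k\le N).\tag{2.8}$$

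For $N=0$ this follows from (2.7), because $\kappa_0-\frac12\le e_0\le0$.

*Step 1: consequences of (2.8).* For $k\le N\le N^\star$ we have $4^k\Omega_{k,N}\le2\rho^2$. If $\rho$ is small in terms of $A$, then (2.7) and (2.8) place each of the numbers

$$2^k\|g_k\|,\qquad2F(x_k)/\|g_k\|^2,\qquad\xi,\qquad2\kappa_0$$

in $[0.99,1.01]$. Consequently $\|\Delta x_k\|\le0.52\|g_k\|\le0.6\cdot2^{-k}$ for $k\le N$, and

$$x_0,\dots,x_{N+1}\in U(x_0,1.2),\qquad0<\|g_{N+1}\|\le2^{1-N}.\tag{2.9}$$

So $h_{N+1}$ is defined, and by (ii) any two of these points satisfy (2.1). Lemma 2.2(b) shows that $h_{N+1}\ge\kappa_0$ is possible only if $F(x_{N+1})>0$.

*Step 2: the errors $\varepsilon_k$.* Let $1\le N\le N^\star$. Assume (2.8) for $N-1$, and assume $h_N\ge\kappa_0$. Write $\Lambda=\Lambda_N$ and $\Omega_k=\Omega_{k,N}$, and note that $\Omega_{k,N-1}\le\frac94\Omega_k$.

For $k<N$, the relation $g_k\cdot\Delta x_k=-F(x_k)$ and (1.2) give

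$$\|z_k\|^2\le\|g_k\|^2-4F(x_k)+\frac{4F(x_k)^2}{\xi^2\|g_k\|^2}=\omega^2\|g_k\|^2+\frac{2\omega^2e_k}\xi+\frac{4e_k^2}{\xi^2\|g_k\|^2}.$$

By the induction hypothesis,

$$\|z_k\|^2\le4^{-k}\omega^2+C_A\big(\omega^2\Lambda^2+2^{-k}\omega^3\Lambda+4^k\Lambda^4\big).$$

With $X_k=2^k\Lambda^2+\omega^2\Lambda$, the last parenthesis is at most $2^{-k}\omega X_k+X_k^2$. Hence $\varepsilon_k\le C_AX_k$, and

$$\omega\sum_{k<N}\big(\tfrac23\big)^k\varepsilon_k+\sum_{k<N}\varepsilon_k^2\le C_A\Lambda^2\Big[\omega\big(\tfrac43\big)^N+\omega^2\big(\tfrac32\big)^N+\omega^2\big(\tfrac{16}9\big)^N+N\omega^4\Big].$$

Each term in the bracket is at most $\rho$. We take $\rho$ so small that the right side is at most $\Lambda^2$.

*Step 3: a bound independent of $A$.* Since $c_0=-|e_0|-\frac14\omega^2$, Lemma 2.5 now gives

$$c_N+|e_0|+C_0^{-1}\sum_{k<N}T_k\le2C_0\Lambda^2.$$

By Step 1 for $N-1$, we have $F(x_N)>0$ and $\|g_N\|\le2^{2-N}$. Thus (2.7) yields

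$$c_N=(h_N-\tfrac12)\|g_N\|^2\ge-8\cdot4^{-N}\omega^2\ge-8\Lambda^2.$$

Together these inequalities imply

$$|c_N|+|e_0|+\sum_{k<N}T_k\le C\Lambda^2.\tag{2.10}$$

*Step 4: closing the induction.* By (2.5) and the definition of $T_j$,

$$\big|\Delta c_j-\tfrac3{16}4^{-j}\omega^2\big|\le C\big(T_j+2^{-j}\omega\sqrt{T_j}\big).$$

Summing over $k\le j<N$ and using (2.10), we obtain

$$|c_k+4^{-k-1}\omega^2|\le C\Omega_k\qquad(0\le k\le N).\tag{2.11}$$

Next, $g_k\cdot z_k=-2c_k$. Squaring the first identity in (2.5) and using the definition of $D_{k+1,k}$ therefore gives

$$\|g_{k+1}\|^2-\tfrac14\|g_k\|^2=D_{k+1,k}+\big\|\tfrac12z_k-\Delta y_k\big\|^2-\big(c_{k+1}+\tfrac14\|\Delta y_k\|^2\big).$$

The first two terms on the right lie in $[0,CT_k]$. By (2.10) and (2.11), both $-c_{k+1}$ and $\frac14\|\Delta y_k\|^2$ are within $C\Omega_k$ of $4^{-k-2}\omega^2$. So the right side has modulus at most $C\Omega_k$. As $\|g_0\|=1$, and $\Omega_j\le2^{k-j}\Omega_k$ for $j\le k$, it follows that

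$$\big|\|g_k\|^2-4^{-k}\big|\le C\sum_{j<k}4^{j+1-k}\Omega_j\le C\Omega_k\qquad(0\le k\le N).$$

With (2.11), this also gives $|e_k|\le C\Omega_k$. The constants here and in (2.10) do not depend on $A$. Choosing $A$ large enough in terms of them proves (2.8) for $N$.

*Step 5: conclusion.* Note that $\frac49=(\frac34)^{\gamma-2}$ and $(\frac34)^{N^\star}<4\omega/(3\rho)$. If $h_k\ge\kappa_0$ held for all $k\le N^\star$, then (2.8) would give

$$C_1\theta^\gamma\le|e_0|\le A\omega^2\big(\tfrac49\big)^{N^\star}\le A\Big(\frac4{3\rho}\Big)^{\gamma-2}\theta^\gamma.$$

This is false once $C_1$ is large. Hence there is a first index $k$ with $h_k<\kappa_0$, and $k\le N^\star\le\log(1/\theta)/\log(4/3)$.

By (2.9), or trivially if $k=0$, we have $\|x_k-x_0\|\le1.2$ and $0<\|g_k\|\le2$. At the starting point $x_k$, the quantities in Theorem 2.3 satisfy $q<1$, $\eta\le1$ and $\delta\le0.6$. So $t^\star\le2.5$ and $U(x_k,t^\star)\subseteq U_0$, and that theorem applies. □

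## 3. Special cases and applications

Two special cases in the plane, a circle and a saddle, give upper bounds for $\kappa$.

**Theorem 3.1.** *Let $0<\theta<\pi/2$. Then $\kappa(\theta)\le2\xi^2$. If in addition $\xi\ge\frac14$, then*

$$\kappa(\theta)\le\frac\xi2-\frac\xi{10}\Big(\frac{\tan\theta}{128}\Big)^\gamma.\tag{3.1}$$

*Proof.* For the first bound, take $F(x)=\frac12(\|x\|^2-1)+2\xi^2$ on $\mathbb R^2$ and $\|x_0\|=1$, so that $h_0=2\xi^2$. Let every direction make the angle $\theta$ with the gradient. A step from the unit circle has length $2\xi$ and ends on the unit circle. Hence $F(x_k)=2\xi^2$ for all $k$.

For (3.1), put $\tau=\tan\theta<4$ and identify $(a,b)\in\mathbb R^2$ with $x=a+ib$. The function

$$\Phi(x)=\tfrac12(a^2-b^2+\xi)$$

has gradient $\bar x$. Use the direction $e^{i\theta}\bar x/|x|$ at $x$, and introduce coordinates by $x=e^{i\theta/2}(u+iv)$. A step of (DNM) for $\Phi$ is then

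$$(u,v)\mapsto\big((1-s)u,\,(1+s)v\big),\qquad s=s(u,v)=\frac{\Phi(x)}{\xi|x|^2}=\frac12+\frac{1-2v^2-2\tau uv}{2(u^2+v^2)}.\tag{3.2}$$

*A backward orbit.* Start from $(u_0,v_0)=(\frac18,\frac1{32})$, where $s_0:=s(u_0,v_0)>29$. Suppose that $u_j$, $v_j$ and $s_j=s(u_j,v_j)$ are positive. The continuous function

$$\sigma\mapsto s\Big(\frac{u_j}{1-\sigma},\frac{v_j}{1+\sigma}\Big)-\sigma$$

is positive at $0$ and tends to $-\frac12$ as $\sigma\to1$. Let $s_{j+1}\in(0,1)$ be one of its zeros, and put

$$u_{j+1}=\frac{u_j}{1-s_{j+1}},\qquad v_{j+1}=\frac{v_j}{1+s_{j+1}}.$$

Then (3.2) maps $(u_{j+1},v_{j+1})$ to $(u_j,v_j)$, and $u_{j+1}v_{j+1}=u_jv_j/(1-s_{j+1}^2)$.

If $s_j\ge\frac12$, then $2\tau u_jv_j<1$ by (3.2), and for $j\ge1$ also $u_jv_j\ge\frac43u_{j-1}v_{j-1}$. So there is a first $J\ge1$ with $s_J<\frac12$.

For $\frac12\le\sigma<1$ we have $(1-\sigma^2)^{\gamma/2}\le1-\sigma$. Indeed, equality holds at $\frac12$, and the quotient of the left side by the right decreases for $\sigma>1/(\gamma-1)$. Applying this to $s_1,\dots,s_{J-1}$ gives

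$$u_{J-1}\le u_0\Big(\frac{u_{J-1}v_{J-1}}{u_0v_0}\Big)^{\gamma/2}\le\frac18\Big(\frac{128}\tau\Big)^{\gamma/2}.$$

We claim that

$$s_{J+1}\le\frac12-\frac1{10}\Big(\frac\tau{128}\Big)^\gamma.\tag{3.3}$$

This is clear if $s_{J+1}\le\frac25$, so suppose $s_{J+1}>\frac25$. From $s_J<\frac12$ we get $2\tau u_Jv_J>1-2v_0^2=\frac{511}{512}$. Hence

$$2\tau u_{J+1}v_{J+1}>\tfrac{25}{21}\cdot\tfrac{511}{512}>\tfrac{11}{10}.$$

Thus $s_{J+1}<\frac12$ and $v_{J+1}\le u_{J+1}\le4u_{J-1}$, so that $2(u_{J+1}^2+v_{J+1}^2)\le(128/\tau)^\gamma$. Now (3.2) gives (3.3).

*The breakdown.* Run (DNM) for $\Phi$ from $(u_{J+1},v_{J+1})$. There $h_0=\xi s_{J+1}$, which is at most the right side of (3.1). The iterates down to $(u_0,v_0)$ lie in the open quadrant $a,b>0$, because $0<v_j/u_j\le\frac14$ and $\theta/2<\pi/4$.

The next iterate has $u=-\ell$ and $0<v\le\ell/3$, where $\ell=(s_0-1)/8>3$. Its original coordinates $(a',b')$ therefore satisfy $a'\le-\ell/\sqrt2$ and $b'\le\ell/3$. Put $m=|a'|/2$ and $b_+=\max\{b,0\}$. Then

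$$\nu:=m^2-\tfrac12\xi\ge\tfrac18\ell^2-\tfrac12>\tfrac1{18}\ell^2\ge\tfrac12(b'_+)^2.$$

Let $\psi$ be the $C^1$ function which equals $\frac12(a^2+\xi)$ for $a\ge0$ and whose second derivative is $-1$ on $(-m,0)$, $1$ on $(-2m,-m)$, and $0$ on $(-\infty,-2m)$. Then $\psi=-\nu$ on $(-\infty,a']$. Define

$$F(a,b)=\psi(a)-\tfrac12b_+^2.$$

This function satisfies (1.1) on $\mathbb R^2$ with $M=1$. It agrees with $\Phi$ for $a,b>0$, so (DNM) for $F$ also reaches $(a',b')$. On the quadrant $\{a\le a',\,b\le0\}$ we have $\nabla F=0$ and $F=-\nu\ne0$.

If $b'\le0$, the method breaks down at once. If $b'>0$, a step along the gradient leads to $(a',\frac12b'-\nu/b')$. This point lies in that quadrant, and the method breaks down there. □

**Remark 3.2.** In both examples the first angle equals $\theta$ and the angles do not increase, as required in [9]. Also, the smallest center-Lipschitz constant is $M_0=M=1$.

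The second example can be made smooth and divergent. Let $P$ be the point of breakdown. For small $\epsilon>0$, put $P_j=P-(j\nu/\epsilon,0)$, $j\ge0$. Mollify $F$ at scale $\epsilon$ with a symmetric kernel, which changes $F$ and $\nabla F$ by $O(\epsilon)$. Then add affine functions multiplied by smooth cutoffs of a fixed small radius, centered at the earlier iterates and at the $P_j$. Choose them to restore the values and gradients at the earlier iterates, and to give the value $-\nu$ and the gradient $(-\epsilon,0)$ at each $P_j$.

The result is a $C^\infty$ function with $\|F''\|\le1+O(\epsilon)$, on which gradient steps run through $P_0,P_1,\dots$ to infinity. Letting $\epsilon\to0$, we see that (3.1) remains true if only smooth functions and runs without breakdown are admitted.

We now collect the results announced in the Introduction.

**Corollary 3.3.** *For $0<\theta<\pi/2$,*

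$$\kappa_0\le\kappa(\theta)<\tfrac12\xi,\qquad\kappa(\theta)\le2\xi^2,\qquad\kappa_0>0.71\,\kappa(\theta).$$

*Moreover, $\kappa(\theta)/\cos^2\theta\to2$ as $\theta\to\pi/2$, estimate (1.5) holds, and $\kappa$ is not a semialgebraic function of $\xi$ on any interval $(\xi_0,1)$.*

*Proof.* The bounds on $\kappa(\theta)$ follow from Theorems 2.3 and 3.1, since $2\xi^2<\frac12\xi$ for $\xi<\frac14$. They give

$$\frac{\kappa_0}{\kappa(\theta)}\ge\max\Big\{\frac{2\xi}K,\frac1{2K}\Big\}.$$

As $\xi$ increases, $K$ increases and $K/\xi$ decreases. So the right side is smallest at $\xi=\frac14$, where it equals $0.712\ldots$. It tends to $1$ as $\xi\to0$, and $\kappa_0/\xi^2=1/K\to2$.

Estimate (1.5) follows from Theorem 2.6 and (3.1). It shows that $\frac12\xi-\kappa$ is comparable to $(1-\xi)^{\gamma/2}$ as $\xi\to1$. A positive semialgebraic function has a Puiseux expansion at an endpoint of its interval of definition [4], so it is comparable to a rational power of $1-\xi$. But $\gamma$ is irrational, because $(4/3)^i=4^j$ has no solution in positive integers. □

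**Remark 3.4.** Adding a center-Lipschitz constant to the data does not restore algebraicity. The set of triples $(h,\xi,M_0/M)$ for which $h_0\le h$ guarantees convergence is not semialgebraic, since its section $M_0=M$ determines $\kappa$.

The following table compares the bounds, rounded to three decimals.

| $\theta$ | (1.3) | (1.4) | $\kappa_0$ | upper bound $\min\{\xi/2,\,2\xi^2\}$ |
|---|---|---|---|---|
| $30^\circ$ | 0.375 | 0.412 | 0.428 | 0.433 |
| $45^\circ$ | 0.250 | 0.312 | 0.342 | 0.354 |
| $60^\circ$ | 0.125 | 0.191 | 0.228 | 0.250 |
| $75^\circ$ | 0.033 | 0.071 | 0.094 | 0.129 |

As an application, let $d_k$ be the coordinate vector belonging to a partial derivative of largest modulus, as in [9]. Then (1.2) holds with $\xi=n^{-1/2}$, and hypothesis (i) of Theorem 2.3 becomes

$$h_0\le\tfrac14\Big(\sqrt{1+24/n}-\sqrt{1+8/n}\Big).$$

**Example 3.5.** Let $F(a,b)=\frac12(a^2-b^2)+\frac23$ on $\mathbb R^2$ and $x_0=(1,1)$. Use the rule just described, with $d_0=(1,0)$. Here $M_0=M=1$, $\theta=45^\circ$ and $h_0=\frac13$, so (1.3) and (1.4) both fail. The maximum-norm criterion of [1, Theorem 3.2] also fails, since it would require $\frac23\le\frac12$.

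However, $\frac13<\kappa_0=\frac14(\sqrt{13}-\sqrt5)$, so Theorem 2.3 applies with $q<1$. The iterates are $x_1=(\frac13,1)$, $x_2=(\frac13,\frac{11}9),\dots$, and they converge to $x^\star=(\frac13,\frac13\sqrt{13})$.

**Remark 3.6.** The proofs of Theorems 2.3 and 2.6 use only the inner product and completeness. Both theorems therefore hold, with the same constants, in every real Hilbert space. Since the examples are planar, Corollary 3.3 also holds for the best constant in each fixed dimension $n\ge2$.

## Appendix

*Proof of Lemma 2.5.* Throughout, $C$ denotes absolute constants, and sums run over $0\le k<N$ unless indicated otherwise.

By (2.5), $\Delta c_k+r_k+\|\Delta y_k\|^2\le\|z_k\|^2$. For any $Z$ of norm $\omega$, this gives

$$c_N-c_0+\tfrac12\sum T_k\le C\Big(\omega^2+\sum\varepsilon_k^2\Big),$$

which proves (2.6) for $N\le6$. From now on $N\ge7$.

*The weights.* Put

$$\lambda=\frac{(4/3)^N-1}{3^N-1},\qquad\pi_k=1-\big(\tfrac23\big)^k,\qquad p_k=1-(1-\lambda)2^{-k}-\lambda\big(\tfrac32\big)^k.$$

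Then $0<\lambda\le(\frac49)^N<\frac1{250}$, $p_0=\pi_0=0$ and $p_N=\pi_N$. For $1\le k\le N$, let

$$b_k=\frac{p_k}{\pi_k}=(1-\lambda)m_k-\lambda\big(\tfrac32\big)^k,\qquad\text{where }\ m_k=\frac{1-2^{-k}}{\pi_k}.$$

For $k\ge1$, the numbers $n_k=\pi_k\pi_{k+1}(m_k-m_{k+1})$ satisfy

$$n_k=\tfrac16\big(\tfrac23\big)^k\Big(2-3\big(\tfrac34\big)^k+2^{-k}\Big)>0,$$

$$\tfrac32n_k-n_{k+1}=\tfrac1{36}\big(\tfrac23\big)^k\Big(10-18\big(\tfrac34\big)^k+7\cdot2^{-k}\Big)\ge0.$$

These signs are checked directly for $k=1,2$, and follow from $(\frac34)^k<\frac12$ for $k\ge3$. Since $\pi_k$ increases, we conclude that

$$\tfrac32>b_1>\dots>b_N=1,\qquad b_k-b_{k+1}\le\tfrac32(b_{k-1}-b_k)\quad(2\le k<N).$$

We also have $b_{k-1}\le\frac43b_{k+1}$ for $2\le k<N$. For $k\ge4$, this holds because $b_{k-1}\le m_3=\frac{189}{152}<\frac43$. For $k=2,3$, it holds because $b_{k+1}\ge b_4\ge\frac{243}{208}-7\lambda>\frac98$.

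Set $a_k=1/b_k$ for $1\le k\le N$, and $a_0=a_1/2$. Then $\frac23\le a_1<\dots<a_N=1$, and

$$0<\Delta a_k\le2\,\Delta a_{k-1}\qquad(1\le k<N).\tag{A.1}$$

For $k=1$, this follows from $\Delta a_1\le\frac13\le\Delta a_0$. For $k\ge2$, it follows from

$$\frac{\Delta a_k}{\Delta a_{k-1}}=\frac{b_k-b_{k+1}}{b_{k-1}-b_k}\cdot\frac{b_{k-1}}{b_{k+1}}\le\frac32\cdot\frac43.$$

Note also that $\frac13\le\pi_k\le p_k\le1$ for $1\le k\le N$.

*Summation of the two-point inequalities.* Translate the origin so that $y_0=0$. Put

$$B_k=c_k-c_0+\tfrac14\|y_k\|^2,\qquad w_k=y_k+2g_k,\qquad v_k=a_ky_k,\qquad E_k=D_{0k},$$

$$R_k=w_{k+1}-\tfrac12w_k=z_k-y_{k+1}+\tfrac32y_k,$$

where the last equality comes from (2.5). Definition (2.4) reads $D_{ij}=B_i-B_j+\frac12w_j\cdot(y_j-y_i)$. Substituting this expression, we obtain the two identities

$$\Delta B_k=R_k\cdot\Delta y_k-r_k,\qquad B_k=R_k\cdot y_k+2D_{k,k+1}-(2E_{k+1}-E_k).$$

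Multiply the first by $a_{k+1}$, multiply the second by $\Delta a_k$, and add. Since $2D_{k,k+1}\le r_k$, we get

$$a_{k+1}B_{k+1}-a_kB_k\le R_k\cdot\Delta v_k-a_kr_k-\Delta a_k\,(2E_{k+1}-E_k).$$

Because $E_0=0$ and $E_k\ge0$, (A.1) gives $\sum\Delta a_k(2E_{k+1}-E_k)\ge0$. Summation therefore yields

$$c_N-c_0+\sum a_kr_k\le\sum R_k\cdot\Delta v_k-\tfrac14\|y_N\|^2.\tag{A.2}$$

*A quadratic form.* Let $\mu_k=3(1-\lambda)(\frac34)^k$, so that $\mu_k\Delta\pi_k=(1-\lambda)2^{-k}$. Consider the following form in $y_1,\dots,y_N$:

$$Q=\sum\Big[\tfrac12\mu_k\|\Delta v_k\|^2-\Delta v_k\cdot\big(y_{k+1}-\tfrac32y_k\big)\Big]-\tfrac14\|y_N\|^2.$$

It is tridiagonal. For $1\le k<N$, the coefficient of $y_k\cdot y_{k+1}$ is

$$\Gamma_k=a_ka_{k+1}\big(b_{k+1}+\tfrac32b_k-\mu_k\big)\ge\tfrac49\big(\tfrac52-\tfrac94\big)=\tfrac19.$$

The scalar form with the same coefficients has a critical point at $y_k=p_k$. Indeed, at that point $v_k=\pi_k$, and $\mu_k\Delta\pi_k-(p_{k+1}-\frac32p_k)=\frac12$ for $0\le k<N$. So the partial derivatives are

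$$\tfrac12a_k-\Delta\pi_{k-1}-\tfrac12a_k+\tfrac32\Delta\pi_k=0\quad(1\le k<N),\qquad\tfrac12-\Delta\pi_{N-1}-\tfrac12p_N=0\quad(k=N).$$

These equations determine the diagonal coefficients from the $\Gamma_k$. Comparing coefficients gives the classical ground state representation

$$Q=-\tfrac12\sum_{k=1}^{N-1}\Gamma_kp_kp_{k+1}\|\Delta u_k\|^2,\qquad u_k=\frac{y_k}{p_k}.\tag{A.3}$$

Let $\bar z_k$ be the point of $U(0,2^{-k}\omega)$ nearest to $z_k$, so that $\|z_k-\bar z_k\|=\varepsilon_k$. Define

$$S=\sum a_kr_k+\sum\frac{\|\bar z_k-\mu_k\Delta v_k\|^2+\big(4^{-k}\omega^2-\|\bar z_k\|^2\big)}{2\mu_k}-Q.$$

By (A.3), $S$ is a sum of nonnegative terms. We have

$$\bar z_k\cdot\Delta v_k=\frac{\mu_k}2\|\Delta v_k\|^2+\frac{\|\bar z_k\|^2-\|\bar z_k-\mu_k\Delta v_k\|^2}{2\mu_k},\qquad\sum\frac{4^{-k}}{2\mu_k}=\frac{1-3^{-N}}{4(1-\lambda)}\le\frac14+\lambda.$$

Inserting these relations into (A.2), we find

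$$c_N-c_0+S\le\big(\tfrac14+\lambda\big)\omega^2+\sum\varepsilon_k\|\Delta v_k\|.\tag{A.4}$$

*The remainder.* Put $W=\big(S+\omega^2(\frac49)^N\big)^{1/2}$ and $u_0=u_1$. Since $a_k\ge\frac13$ and $\mu_k\le3$, the definition of $S$ and (A.3) give

$$\sum r_k+\sum\|\Delta u_k\|^2+\sum\|\bar z_k-\mu_k\Delta v_k\|^2+(\omega-\|\bar z_0\|)^2\le CW^2.\tag{A.5}$$

Choose $Z$ of norm $\omega$ such that $\bar z_0$ is a nonnegative multiple of $Z$. As $\mu_0\Delta v_0=(1-\lambda)u_1$ and $\lambda\omega\le W$, estimate (A.5) yields $\|u_1-Z\|\le CW$. It then yields $\|u_k-Z\|\le CkW$ for $1\le k\le N$.

From $y_k=p_ku_k$ and $v_k=\pi_ku_k$ we obtain

$$\begin{aligned}
\Delta y_k-2^{-k-1}Z&=\Delta p_k\,(u_{k+1}-Z)+p_k\Delta u_k+(\Delta p_k-2^{-k-1})Z,\\
\Delta v_k-\Delta\pi_k\,Z&=\Delta\pi_k\,(u_{k+1}-Z)+\pi_k\Delta u_k,\\
\bar z_k-2^{-k}Z&=(\bar z_k-\mu_k\Delta v_k)+\mu_k(\Delta v_k-\Delta\pi_k\,Z)-\lambda2^{-k}Z.
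\end{aligned}$$

Here

$$\Delta\pi_k=\tfrac13\big(\tfrac23\big)^k,\qquad|\Delta p_k-2^{-k-1}|\le\lambda\big(\tfrac32\big)^k\le\big(\tfrac23\big)^{2N-k},\qquad|\Delta p_k|\le2\big(\tfrac23\big)^k.$$

For each of the three identities, the squared norms of the left sides therefore add up to at most $CW^2$. Consequently

$$\sum T_k\le C\Big(W^2+\sum\varepsilon_k^2\Big).\tag{A.6}$$

By the Cauchy–Schwarz inequality, we also get

$$\sum\varepsilon_k\|\Delta v_k\|\le\omega\sum\big(\tfrac23\big)^k\varepsilon_k+\tfrac12W^2+C\sum\varepsilon_k^2.$$

Substituting this into (A.4) gives

$$c_N-c_0+\tfrac12W^2\le\tfrac14\omega^2+2\omega^2\big(\tfrac49\big)^N+\omega\sum\big(\tfrac23\big)^k\varepsilon_k+C\sum\varepsilon_k^2.$$

Together with (A.6), this proves (2.6). □

## References

1. I. K. Argyros, *A semilocal convergence analysis for directional Newton methods*, Math. Comp. **80** (2011), 327–343.
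2. I. K. Argyros, S. Hilout, *A convergence analysis for directional two-step Newton methods*, Numer. Algorithms **55** (2010), 503–528.
3. I. K. Argyros, S. Hilout, *Weaker conditions for the convergence of Newton's method*, J. Complexity **28** (2012), 364–387.
4. J. Bochnak, M. Coste, M.-F. Roy, *Real algebraic geometry*, Springer-Verlag, Berlin, 1998.
5. E. de Klerk, F. Glineur, A. B. Taylor, *Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation*, SIAM J. Optim. **30** (2020), 2053–2082; arXiv:1709.05191.
6. Y. Drori, M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Math. Program. **145** (2014), 451–482.
7. A. Kumar, D. K. Gupta, E. Martínez, S. Singh, *Directional $k$-step Newton methods in $n$ variables and its semilocal convergence analysis*, Mediterr. J. Math. **15** (2018).
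8. E. Le Gruyer, *Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space*, Geom. Funct. Anal. **19** (2009), 1101–1118.
9. Y. Levin, A. Ben-Israel, *Directional Newton methods in $n$ variables*, Math. Comp. **71** (2002), 251–262.
10. B. Polyak, A. Tremba, *New versions of Newton method: step-size choice, convergence domain and under-determined equations*, Optim. Methods Softw. **35** (2020), 1272–1303; arXiv:1703.07810.
11. A. B. Taylor, J. M. Hendrickx, F. Glineur, *Exact worst-case performance of first-order methods for composite convex optimization*, SIAM J. Optim. **27** (2017), 1283–1313; arXiv:1512.07516.
12. J. C. Wells, *Differentiable functions on Banach spaces with Lipschitz derivatives*, J. Differential Geom. **8** (1973), 135–152.
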